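\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Xs}{\mathcal X_{\mathrm{safe}}}
\newcommand{\XR}{\mathcal X_{\mathrm{RSI}}}

\title{\LARGE \bf
A Short Proof of Safety for Communication-aware Controller Synthesis with Distributed $k$-Hop Observation
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of the safety theorem of Liu, Yan, Tian, Yu and Zhong for discrete-time linear multi-agent systems with distributed $k$-hop observers. The theorem assumes positive relative-state margins, bounded input increments and bounded initial estimation errors. It states that any feasible point of certain linear matrix inequalities (LMIs) yields a closed loop that respects the input bounds and leaves a safe set invariant. We test the ellipsoids against directions, so that the LMIs become comparisons of norms. One chain of such comparisons then bounds the observer-induced perturbation and absorbs it, and a one-step induction bounds the estimation errors. The LMIs and constants are unchanged, and no graph assumption is needed. A case study shows that the theorem is false if its perturbations are read as arbitrary vectors unrelated to the observers. We prove that version with one more term in the margins.
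\end{abstract}

\section{INTRODUCTION}

In a multi-agent system, a local controller may depend on agents with which it has no communication link. Their states must then be estimated, and the estimation errors reach the plant through the feedback gain. A safety certificate for such a system has to cover the observers and the controllers together.

On the estimation side, Gasparri and Marino \cite{GM} introduced distributed observers for agents up to $k$ hops away. Zaccherini, Liu and Dimarogonas \cite{ZLD} restricted the estimation to agents at distance at least two, and proved that the resulting pinned Laplacian is positive definite on connected graphs.

On the safety side, invariant ellipsoids and their description by linear matrix inequalities (LMIs) are classical \cite{Blanchini,Boyd}. Zhong, Zamani and Caccamo \cite{ZZC} obtained robust safety invariant (RSI) sets by contracting an ellipsoid and leaving room for the disturbance, and \cite{LTYZ} extended this construction to estimation errors. Liu, Yan, Tian, Yu and Zhong \cite{source} combined the two lines of work. Their main result, \cite[Theorem~6]{source}, derives closed-loop safety from the feasibility of a joint observer-controller LMI problem. Its proof, the only one we know, rests on three lemmas and five earlier theorems.

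This paper proves that result directly. The idea is to follow a direction $a$ backwards through the closed loop, instead of following a state forwards. An ellipsoid with shape matrix $L$ has half-width $\sqrt{a^\top La}$ in a unit direction $a$. The LMIs are written in terms of $L$, so they compare these widths as they stand. This is the standard support-function view of invariance \cite{KG,LRJ}, and we claim only its use to shorten the present proof. The contributions are the following.

\begin{enumerate}
\item We prove the safety theorem for the observer-based closed loop with the LMIs and constants of \cite{source}. We keep its hypotheses on the margins, the input increments and the initial errors, and drop its graph assumption. The proof uses no result of \cite{source}.

\item We replace the separate perturbation-gain and two-condition invariance theorems of \cite{source} by the single chain \eqref{eq:chain}. We replace the explicit solution of the error dynamics by a one-step induction.

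\item The statement in \cite{source} quantifies over all perturbations in a product of balls. If these are read as free vectors rather than observer-induced ones, we show that the relative-state conclusion fails and that the other conclusions survive. One additional margin term restores it.
\end{enumerate}

\section{PRELIMINARIES AND PROBLEM FORMULATION}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|a\|_X:=\sqrt{a^\top Xa}$ for $X\succeq0$. For a row or column vector, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and the maximum of the absolute entries. The symbols $\otimes$, $\col(\cdot)$ and $\mathbf 1$ stand for the Kronecker product, vertical stacking and a vector of ones. A star marks a block determined by symmetry.

\subsection{Ellipsoids and Directions}

We use two textbook facts: the support function of an ellipsoid, and the easy half of the Schur complement criterion \cite{Boyd}.

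\begin{lemma}\label{lem:tools}
\textbf{a)} Let $L\succ0$. Then $x^\top L^{-1}x\le1$ if and only if $|a^\top x|\le\|a\|_L$ for all $a$.

\textbf{b)} If
$\begin{bmatrix}X&TW\\ *&W\end{bmatrix}\succeq0$,
then $\|T^\top a\|_W\le\|a\|_X$ for all $a$.
\end{lemma}

The proof of Lemma~\ref{lem:tools}, like all other proofs, is given in the Appendix.

\subsection{Multi-Agent System}

The model is that of \cite{source}. The agents are the nodes $i\in\mathcal V$ of a finite undirected graph, $\mathcal N_i$ is the set of neighbors of $i$, and $k\ge2$ is fixed. Let $\mathcal O_i$ be the set of agents at distance between $2$ and $k$ from $i$, and put
\[
\eta_i:=|\mathcal O_i|,\qquad
\mathcal R_i:=\mathcal N_i\cup\mathcal O_i,\qquad
m_i:=|\mathcal R_i|.
\]
Agent $i$ has state $x_i\in\mathbb R^{n_x}$, input $u_i\in\mathbb R^{n_u}$ and dynamics
\begin{equation}
x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad t\in\mathbb N.
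\label{eq:plant}
\end{equation}
Given matrices $C_i$, row vectors $d_i$ and positive bounds $b_p^i$ and $u_{\max}^i$, the constraints on $x=\col(x_i)$ and $u=\col(u_i)$ are
\begin{align*}
\mathcal S&:=\{x\mid |d_i(x_i-x_p)|\le b_p^i\ \ \forall i\in\mathcal V,\ p\in\mathcal R_i\},\\
\mathcal X&:=\{x\in\mathcal S\mid C_ix_i\le\mathbf 1\ \ \forall i\in\mathcal V\},\\
\mathcal U&:=\{u\mid \|u_i\|_\infty\le u_{\max}^i\ \ \forall i\in\mathcal V\}.
\end{align*}

\subsection{Control System}

Let $\chi_i$ stack $x_i$, the states indexed by $\mathcal N_i$, and the states indexed by $\mathcal O_i$, in this order. Agent $i$ knows the first two groups and keeps an estimate $\hat x_j^i$ of $x_j$ for each $j\in\mathcal O_i$. Substituting these estimates into $\chi_i$ gives $\hat\chi_i$, and the controller is
\begin{equation}
u_i(t)=K_i\hat\chi_i(t).
\label{eq:feedback}
\end{equation}
Put $\bar A_i:=[A_i\ \ 0]$, $G_i:=\bar A_i+B_iK_i$ and $v_i:=\chi_i-\hat\chi_i$. The first block of $v_i$ vanishes, so \eqref{eq:plant} and \eqref{eq:feedback} give
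\begin{equation}
\begin{aligned}
x_i(t+1)&=G_i\chi_i(t)+e_i(t),\\
e_i(t)&:=-B_iK_iv_i(t)=-G_iv_i(t).
\end{aligned}
\label{eq:loop}
\end{equation}
We call $e_i(t)$ the observer-induced perturbation.

\subsection{Problem Formulation}

For matrices $L_i\succ0$, define
\begin{align*}
\Xs^i&:=\{x_i\mid x_i^\top L_i^{-1}x_i\le1\},\\
\XR&:=\{x\in\mathcal S\mid x_i\in\Xs^i\ \ \forall i\in\mathcal V\}.
\end{align*}

\begin{problem}\label{problem}
Show that the observers, gains and matrices $L_i$ synthesized in \cite{source} satisfy $\XR\subseteq\mathcal X$, and that $x(0)\in\XR$ implies $x(t)\in\XR$ and $u(t)\in\mathcal U$ for all $t$, under Assumption~\ref{as:bounds} below.
\end{problem}

\section{DISTRIBUTED $k$-HOP OBSERVER AND ERROR BOUND}

This section recalls the observer of \cite{source} and bounds $v_i(t)$. Throughout, $j$ is an agent with $\eta_j>0$. Distance is symmetric, so the agents that estimate $x_j$ are exactly those of $\mathcal O_j$.

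\subsection{Observer Structure}

Let $D_j$ be the Laplacian of the subgraph induced by $\mathcal O_j$, and define
\[
M_j:=D_j+\operatorname{diag}\bigl(|\mathcal N_r\cap\mathcal N_j|\bigr)_{r\in\mathcal O_j}.
\]

\begin{lemma}\label{lem:M}
For every undirected graph, $M_j\succ0$.
\end{lemma}

For connected graphs this is \cite[Lemma~2]{ZLD}. The lemma makes \cite[Assumption~2]{source} unnecessary. Let $\lambda_j^-$ and $\lambda_j^+$ be the smallest and largest eigenvalues of $M_j$, and put
\[
s_j:=\frac{2}{\lambda_j^++\lambda_j^-},\quad
\sigma_j:=\|I-s_jM_j\|=\frac{\lambda_j^+-\lambda_j^-}{\lambda_j^++\lambda_j^-}<1.
\]

Given estimates $\hat{\mathbf y}=\col_{r\in\mathcal O_j}(\hat y^r)$ of a vector $y$, agent $r$ forms the correction
\[
\sum_{\ell\in\mathcal N_r\cap\mathcal O_j}(\hat y^\ell-\hat y^r)
+|\mathcal N_r\cap\mathcal N_j|\,(y-\hat y^r).
\]
As in \cite{source}, neighbors exchange and relay the required values without delay. Since $D_j\mathbf 1=0$, the stacked correction is
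\begin{equation}
\xi_j(y,\hat{\mathbf y})=(M_j\otimes I)(\mathbf 1\otimes y-\hat{\mathbf y}).
\label{eq:xi}
\end{equation}

\begin{definition}\label{def:observer}
Let $\mathbf A_j:=I_{\eta_j}\otimes A_j$ and $\mathbf B_j:=I_{\eta_j}\otimes B_j$, and let $\Lambda_j$ be a block-diagonal gain with one block for each $r\in\mathcal O_j$. The input predictor and the state observer for $\hat{\mathbf x}_j=\col_{r\in\mathcal O_j}(\hat x_j^r)$ are
\begin{align*}
\hat{\mathbf u}_j^+(t)&=\hat{\mathbf u}_j(t)+s_j\xi_j\bigl(u_j(t),\hat{\mathbf u}_j(t)\bigr),\\
\hat{\mathbf u}_j(t+1)&=\hat{\mathbf u}_j^+(t),\\
\hat{\mathbf x}_j(t+1)&=\mathbf A_j\hat{\mathbf x}_j(t)+\mathbf B_j\hat{\mathbf u}_j^+(t)
+\Lambda_j\xi_j\bigl(x_j(t),\hat{\mathbf x}_j(t)\bigr).
\end{align*}
Their errors are $w_j:=\mathbf 1\otimes u_j-\hat{\mathbf u}_j^+$ and $z_j:=\mathbf 1\otimes x_j-\hat{\mathbf x}_j$.
\end{definition}

\subsection{Error Bound}

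The next assumption collects the input-variation and initialization hypotheses of \cite[Theorem~6]{source}. As there, it is a condition on the trajectory and is not derived from the LMIs.

\begin{assumption}\label{as:bounds}
For each $j$ with $\eta_j>0$, given constants $l_j,\bar u_j,\bar e_{j,0}\ge0$ satisfy $\|w_j(0)\|\le\bar u_j$, $\|z_j(0)\|\le\bar e_{j,0}$ and $\|u_j(t+1)-u_j(t)\|\le l_j$ for all $t\in\mathbb N$.
\end{assumption}

For fixed $q_j\in(0,1)$ and $\gamma_j\ge1$, the observer LMIs in the block-diagonal unknowns $P_j=P_j^\top$ and $Y_j$ are
\begin{gather}
\begin{bmatrix}q_jP_j&\bigl(P_j\mathbf A_j-Y_j(M_j\otimes I)\bigr)^\top\\ *&P_j\end{bmatrix}\succeq0,
\label{eq:obs1}\\
I\preceq P_j\preceq\gamma_jI.
\label{eq:obs2}
\end{gather}
The associated constants are
\begin{gather*}
\nu_j:=\max\Bigl\{\bar u_j,\frac{\sigma_j\sqrt{\eta_j}\,l_j}{1-\sigma_j}\Bigr\},\\
\bar e_j:=\sqrt{\gamma_j}\Bigl(\bar e_{j,0}+\frac{\|\mathbf B_j\|\nu_j}{1-\sqrt{q_j}}\Bigr),\qquad
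\delta_i:=\Bigl(\sum_{j\in\mathcal O_i}\bar e_j^{\,2}\Bigr)^{1/2},
\end{gather*}
with $\delta_i=0$ when $\mathcal O_i$ is empty.

\begin{theorem}\label{thm:error}
Suppose that Assumption~\ref{as:bounds} holds, and that \eqref{eq:obs1}, \eqref{eq:obs2} and $\Lambda_j=P_j^{-1}Y_j$ hold for each $j$ with $\eta_j>0$. Then $\|v_i(t)\|\le\delta_i$ for all $i\in\mathcal V$ and $t\in\mathbb N$.
\end{theorem}

The proof checks that two balls are invariant. It needs no formula for the solution, no estimate of matrix powers and no geometric series.

\section{SAFETY OF THE COMMUNICATION-AWARE CONTROLLER}

This section states the synthesis problem and the safety theorem, and then treats free perturbations.

\subsection{Joint LMI Problem}

Fix $\kappa_i\in(0,1)$ and $\rho_i\ge1$, and define
\begin{gather*}
\varepsilon_i:=\sqrt{\kappa_i\rho_i}\,\delta_i,\qquad
\alpha_i:=\frac{\varepsilon_i^2}{(1-\sqrt{\kappa_i})^2},\\
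\underline\alpha_i:=(m_i+1)\min_{r\in\{i\}\cup\mathcal R_i}\alpha_r,\\
\bar b_p^i:=b_p^i-\varepsilon_i\|d_i\|-u_{\max}^p\|d_iB_p\|_1.
\end{gather*}
Let $\Delta(\varepsilon_i)$ be the closed Euclidean ball of radius $\varepsilon_i$ about the origin of $\mathbb R^{n_x}$, and $\Delta(\boldsymbol\varepsilon):=\prod_i\Delta(\varepsilon_i)$. Let $\Theta_p^i$ be the row vector for which $\Theta_p^i\chi_i=d_i(A_ix_i-A_px_p)$. Finally, put
\[
\tilde L_i:=(m_i+1)\operatorname{blkdiag}(L_r)_{r\in\{i\}\cup\mathcal R_i},
\]
with the blocks ordered as in $\chi_i$.

\begin{definition}[{\cite[Definition~4]{source}}]\label{def:OP}
Problem $\mathrm{OP}$ minimizes $-\sum_i\log\det L_i$ over $P_j$, $Y_j$, $L_i\succ0$, $F_i$, $U_i\succeq0$, $\beta_i>0$ and $\tau_{i,\ell}\ge0$, subject to \eqref{eq:obs1}, \eqref{eq:obs2} and
\begin{gather}
\begin{bmatrix}\kappa_iL_i&\bar A_i\tilde L_i+B_iF_i\\ *&\tilde L_i\end{bmatrix}\succeq0,
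\label{eq:contract}\\
L_i\succeq\alpha_iI,
\label{eq:room}\\
cL_ic^\top\le1\quad\text{for each row $c$ of }C_i,
\label{eq:contain}\\
\begin{bmatrix}(\bar b_p^i)^2&\Theta_p^i\tilde L_i+d_iB_iF_i\\ *&\tilde L_i\end{bmatrix}\succeq0,
\label{eq:rel}\\
\begin{bmatrix}\frac12(u_{\max}^i)^2-\tau_{i,\ell}&f_{i,\ell}^\top\\ *&\tilde L_i\end{bmatrix}\succeq0,
\label{eq:in1}\\
\begin{bmatrix}\tau_{i,\ell}&f_{i,\ell}^\top\\ *&U_i\end{bmatrix}\succeq0,
\label{eq:in2}\\
\delta_i^2U_i\preceq\underline\alpha_i\tilde L_i,
\label{eq:in3}\\
\tilde L_i\succeq\beta_iI,\qquad L_i\preceq\rho_i\beta_iI,
\label{eq:cond}
\end{gather}
for all $i\in\mathcal V$, $p\in\mathcal R_i$ and $\ell=1,\ldots,n_u$. Here $f_{i,\ell}^\top$ is row $\ell$ of $F_i$. The gains are $\Lambda_j=P_j^{-1}Y_j$, which is block diagonal, and $K_i=F_i\tilde L_i^{-1}$.
\end{definition}

\subsection{Safety Theorem}

\begin{theorem}\label{thm:main}
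Suppose that $\bar b_p^i>0$ for all $i\in\mathcal V$ and $p\in\mathcal R_i$, and take any feasible point of $\mathrm{OP}$ with its gains. Then $\XR\subseteq\mathcal X$, and the following hold.

\textbf{a)} Let $x_r\in\Xs^r$ for all $r\in\mathcal V$, and let $i\in\mathcal V$ and $p\in\mathcal R_i$. Then
\begin{gather}
G_i\chi_i+e_i\in\Xs^i,
\label{eq:a1}\\
|d_i(G_i\chi_i+e_i-A_px_p-B_pu_p)|\le b_p^i,
\label{eq:a2}\\
\|K_i(\chi_i-v)\|_\infty\le u_{\max}^i
\label{eq:a3}
\end{gather}
for every $e_i\in\Delta(\varepsilon_i)$, every $u_p$ with $\|u_p\|_\infty\le u_{\max}^p$ and every $v$ with $\|v\|\le\delta_i$. (If $\mathcal R_i$ is empty, omit \eqref{eq:a2}.)

\textbf{b)} Consider a trajectory of \eqref{eq:plant}, \eqref{eq:feedback} and Definition~\ref{def:observer} that satisfies Assumption~\ref{as:bounds}. For every $t\in\mathbb N$, one has $e(t):=\col(e_i(t))\in\Delta(\boldsymbol\varepsilon)$, and $x(t)\in\XR$ implies $u(t)\in\mathcal U$ and $x(t+1)\in\XR$. In particular, if $x(0)\in\XR$, then $x(t)\in\XR$ and $u(t)\in\mathcal U$ for all $t\in\mathbb N$.
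\end{theorem}

Part b) is \cite[Theorem~6]{source}, with $e(t)$ the observer-induced perturbation defined in \cite[Theorem~3]{source}. It solves Problem~\ref{problem}. Part a) contains the one-step guarantees that \cite{source} proves for an arbitrary $e_i\in\Delta(\varepsilon_i)$.

\begin{remark}
The division of the ellipsoid into the fractions $\sqrt{\kappa_i}$ and $1-\sqrt{\kappa_i}$ comes from \cite{ZZC}, the gain $\sqrt{\kappa_i\rho_i}$ from \cite{LTYZ}, and the three-term estimate behind \eqref{eq:a2} from \cite{source}. They are built into $\mathrm{OP}$, and our proof uses them too. What it removes is the matrix manipulation around them. The proof in \cite{source} converts \eqref{eq:contract} into an inequality between inverses for invariance, and into a separate inequality with selector matrices for the perturbation bound. Here both follow from \eqref{eq:chain}. Its rank-one matrix inequalities for the input, and its separate case $\delta_i=0$, are replaced by one evaluation of \eqref{eq:in2}.
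\end{remark}

\subsection{Free Perturbations}

The words ``every $e(t)\in\Delta(\boldsymbol\varepsilon)$'' in \cite[Theorem~6]{source}, and the RSI property in \cite[Definition~3]{source}, also admit a second reading, in which all the $e_i$ are chosen freely. Agent $p$ then need not move to a point $A_px_p+B_pu_p$ with admissible $u_p$, which both \eqref{eq:a2} and the proof in \cite{source} require. Section~\ref{sec:case} shows that the statement is false under this reading. What holds is the following.

\begin{corollary}\label{cor:free}
Under the hypotheses of Theorem~\ref{thm:main}, let $x_r\in\Xs^r$, $e_r\in\Delta(\varepsilon_r)$ and $x_r^+:=G_r\chi_r+e_r$ for all $r\in\mathcal V$. Then $x_i^+\in\Xs^i$, $\|K_i\chi_i\|_\infty\le u_{\max}^i$ and
\begin{equation}
|d_i(x_i^+-x_p^+)|\le b_p^i+\varepsilon_p\|d_i\|
\label{eq:free}
\end{equation}
for all $i\in\mathcal V$ and $p\in\mathcal R_i$. If those hypotheses hold with every $\bar b_p^i$ replaced by $\bar b_p^i-\varepsilon_p\|d_i\|$, then $x^+\in\XR$. In that case $\XR$ is invariant under all perturbations in $\Delta(\boldsymbol\varepsilon)$.
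\end{corollary}

\section{CASE STUDY}\label{sec:case}

This section shows that the last term of \eqref{eq:free} is needed. Take the path $1-2-3$ with $k=2$ and scalar agents, and let $h\in(0,\frac12)$. For all $i$ and $p\in\mathcal R_i$, set
\begin{gather*}
A_i=0,\qquad B_i=d_i=1,\qquad C_i=[\tfrac12\ \ {-\tfrac12}]^\top,\\
u_{\max}^i=h,\qquad b_p^i=1+2h,\qquad \kappa_i=\tfrac14,\qquad\rho_i=1.
\end{gather*}
Then $\mathcal O_1=\{3\}$, $\mathcal O_2=\emptyset$, $\mathcal O_3=\{1\}$ and $M_1=M_3=1$. For $j=1,3$, choose $q_j=\frac14$, $\gamma_j=l_j=1$, $\bar u_j=0$ and $\bar e_{j,0}=2$. This gives $\sigma_j=\nu_j=0$ and
\[
(\delta_i)=(2,0,2),\quad(\varepsilon_i)=(1,0,1),\quad(\alpha_i)=(4,0,4),
\]
so that $\bar b_p^i\ge h>0$. Consider the point
\[
P_j=1,\quad Y_j=0,\quad L_i=\beta_i=4,\quad F_i=0,\quad U_i=0
\]
with $\tau_{i,1}=0$. Here $\tilde L_i=12I_3$ and all off-diagonal blocks vanish, so every constraint of $\mathrm{OP}$ holds. The point is even optimal, because \eqref{eq:contain} forces $L_i\le4$. The input is identically zero, and Assumption~\ref{as:bounds} holds whenever the initial state estimates are within $2$ of the true states.

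In the observer-based closed loop, $e(t)=0$ and the system is safe, as Theorem~\ref{thm:main} asserts. However, the free perturbation $e=(1,0,-1)\in\Delta(\boldsymbol\varepsilon)$ moves $x=0\in\XR$ to $x^+=e$, and
\[
|x_1^+-x_3^+|=2>1+2h=b_3^1.
\]
Thus $x^+\notin\XR$. As $h\to0$, the excess $1-2h$ tends to $\varepsilon_3\|d_1\|=1$. Hence the last term of \eqref{eq:free} cannot be multiplied by any universal constant smaller than one.

\section{CONCLUSION}

This paper gave a direct proof of the safety theorem of \cite{source} for the observer-based closed loop, under its hypotheses on margins, input increments and initial errors. The proof consists of a one-step induction for the observers and a few norm comparisons for the controllers. Invariance under free perturbations does not follow from the same LMIs, but it does once each relative-state margin also accounts for the perturbation of the second agent.

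\section*{APPENDIX}

\noindent\textbf{\textit{Proof of Lemma~\ref{lem:tools}.}}
a) For one direction, apply the Cauchy--Schwarz inequality to $L^{1/2}a$ and $L^{-1/2}x$. For the other, take $a=L^{-1}x$.
b) At $\col(a,-T^\top a)$, the quadratic form of the block matrix equals $\|a\|_X^2-\|T^\top a\|_W^2$.
\hfill$\blacksquare$

\medskip
\noindent\textbf{\textit{Proof of Lemma~\ref{lem:M}.}}
The form $a^\top M_ja$ is the sum of $(a_r-a_\ell)^2$ over the edges inside $\mathcal O_j$ and of $|\mathcal N_r\cap\mathcal N_j|a_r^2$ over $r\in\mathcal O_j$. If it vanishes, then $a_r=0$ at distance $2$ from $j$. Every other node of $\mathcal O_j$ has the same value as a neighbor in $\mathcal O_j$ that is closer to $j$. Hence $a=0$.
\hfill$\blacksquare$

\medskip
\noindent\textbf{\textit{Proof of Theorem~\ref{thm:error}.}}
Fix $j$, omit it from the notation, and put $\Psi:=\mathbf A-\Lambda(M\otimes I)$ and $\dot u(t):=u(t+1)-u(t)$. By \eqref{eq:plant}, \eqref{eq:xi} and Definition~\ref{def:observer},
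\begin{align*}
w(t+1)&=\bigl((I-sM)\otimes I\bigr)\bigl(w(t)+\mathbf 1\otimes\dot u(t)\bigr),\\
z(t+1)&=\Psi z(t)+\mathbf Bw(t).
\end{align*}
Lemma~\ref{lem:tools}b), applied to \eqref{eq:obs1} with $T=\Psi^\top$ and $W=P$, gives $\|\Psi z\|_P\le\sqrt q\,\|z\|_P$. The bounds $\|w(t)\|\le\nu$ and $\|z(t)\|_P\le\bar e$ hold at $t=0$ by Assumption~\ref{as:bounds} and \eqref{eq:obs2}. They pass from $t$ to $t+1$ because
\[
\sigma(\nu+\sqrt\eta\,l)\le\nu,\qquad
\sqrt q\,\bar e+\sqrt\gamma\,\|\mathbf B\|\nu\le\bar e
\]
by the definitions of $\nu$ and $\bar e$. Since $P_j\succeq I$, it follows that $\|z_j(t)\|\le\bar e_j$. Apart from zero blocks, $v_i$ consists of one block of each $z_j$ with $j\in\mathcal O_i$. Hence $\|v_i(t)\|\le\delta_i$.
\hfill$\blacksquare$

\medskip
\noindent\textbf{\textit{Proof of Theorem~\ref{thm:main}.}}
Lemma~\ref{lem:tools}a) and \eqref{eq:contain} give $cx_i\le1$ on $\Xs^i$ for each row $c$ of $C_i$. Thus $\XR\subseteq\mathcal X$.

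Fix $i$ and omit it from the notation. Let $k_\ell^\top$ be row $\ell$ of $K$, and put $\psi_p^\top:=\Theta_p+dBK$. Since $F=K\tilde L$, Lemma~\ref{lem:tools}b) with $W=\tilde L$ turns \eqref{eq:contract}, \eqref{eq:rel} and \eqref{eq:in1} into
\begin{equation}
\begin{gathered}
\|G^\top a\|_{\tilde L}\le\sqrt\kappa\,\|a\|_L\quad\text{for all }a,\\
\|\psi_p\|_{\tilde L}\le\bar b_p,\qquad
\|k_\ell\|_{\tilde L}^2\le\tfrac12u_{\max}^2-\tau_\ell.
\end{gathered}
\label{eq:widths}
\end{equation}
Combining the first of these with \eqref{eq:cond} and then \eqref{eq:room} gives, for all $a$,
\begin{equation}
\delta\|G^\top a\|
\le\delta\sqrt{\kappa/\beta}\,\|a\|_L
\le\varepsilon\|a\|
\le(1-\sqrt\kappa)\|a\|_L.
\label{eq:chain}
\end{equation}

a) The number $\chi^\top\tilde L^{-1}\chi$ is the average of the $m+1$ numbers $x_r^\top L_r^{-1}x_r\le1$. By Lemma~\ref{lem:tools}a), $|g^\top\chi|\le\|g\|_{\tilde L}$ for every $g$. We use this for $g=G^\top a$, $g=\psi_p$ and $g=k_\ell$.

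First, \eqref{eq:widths} and \eqref{eq:chain} give
\[
|a^\top(G\chi+e)|\le\sqrt\kappa\,\|a\|_L+\varepsilon\|a\|\le\|a\|_L
\]
for all $a$, which is \eqref{eq:a1} by Lemma~\ref{lem:tools}a).

Second, the left side of \eqref{eq:a2} is
\[
|\psi_p^\top\chi+de-dB_pu_p|
\le\bar b_p+\varepsilon\|d\|+u_{\max}^p\|dB_p\|_1=b_p.
\]

Third, \eqref{eq:room} gives $\tilde L\succeq\underline\alpha I$, so $\delta^2U\preceq\underline\alpha\tilde L\preceq\tilde L^2$ by \eqref{eq:in3}. Since $f_\ell=\tilde Lk_\ell$, evaluating \eqref{eq:in2} at $\col(1,-\delta^2\tilde L^{-1}k_\ell)$ yields
\[
0\le\tau_\ell-2\delta^2\|k_\ell\|^2+\delta^4\|\tilde L^{-1}k_\ell\|_U^2
\le\tau_\ell-\delta^2\|k_\ell\|^2.
\]
Therefore
\[
|k_\ell^\top(\chi-v)|\le\sqrt{\tfrac12u_{\max}^2-\tau_\ell}+\sqrt{\tau_\ell}\le u_{\max}
\]
by the Cauchy--Schwarz inequality, which is \eqref{eq:a3}.

b) Theorem~\ref{thm:error} gives $\|v_i(t)\|\le\delta_i$, and \eqref{eq:chain} gives $\delta_i\|G_i\|\le\varepsilon_i$. Hence $e(t)\in\Delta(\boldsymbol\varepsilon)$ by \eqref{eq:loop}. If $x(t)\in\XR$, then \eqref{eq:a3} with $v=v_i(t)$ gives $u(t)\in\mathcal U$. Next, \eqref{eq:a1} and \eqref{eq:a2} with $e_i=e_i(t)$ and $u_p=u_p(t)$ give $x(t+1)\in\XR$. Induction on $t$ proves the last assertion.
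\hfill$\blacksquare$

\medskip
\noindent\textbf{\textit{Proof of Corollary~\ref{cor:free}.}}
The first two claims are \eqref{eq:a1} and \eqref{eq:a3} with $v=0$. Thus $u_p:=K_p\chi_p$ is admissible, and $x_p^+=A_px_p+B_pu_p+e_p$. Now \eqref{eq:a2} and $|d_ie_p|\le\varepsilon_p\|d_i\|$ give \eqref{eq:free}. For the last claim, apply \eqref{eq:free} with $b_p^i-\varepsilon_p\|d_i\|$ in place of $b_p^i$.
\hfill$\blacksquare$

\end{document}
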